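# Bayes-optimal Exploration Can Have Nearly Linear Regret in Linear and Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the frequentist regret of policies that minimize Bayes regret in linear and kernel bandits. The prior is standard Gaussian, the noise model is correct, the action set is fixed, and the true parameter has norm at most one. For every large horizon $T$, we construct an action set of dimension $\operatorname{polylog}(T)$ on which every Bayes-optimal policy has worst-case regret $\Omega(T/\log^{11}T)$, although $\widetilde O(\sqrt T)$ is attainable. More generally, staying within an additive $\beta$ of the optimal Bayes regret can force worst-case regret $\widetilde\Omega(T/(1+\beta))$. A monitored Bayes policy matches this trade-off up to polynomial factors in the dimension and $\log T$.

We apply the construction to Gaussian-process optimization. For one bounded continuous kernel, along an infinite sequence of horizons, the information gain is polylogarithmic and yet Bayes-optimal policies have regret at least $T/\log^{12}T$ at one function in the unit RKHS ball.

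## 1 Introduction

A prior and a horizon turn a bandit problem into a dynamic program. Its solution, the Bayes-optimal policy, has been studied since Bradt, Johnson and Karlin (1956). Under a Gaussian-process prior, such a solution is the ideal that lookahead methods in Bayesian optimization approximate (Garnett, 2023). Frequentist theory asks for small regret at every function in a ball of the reproducing kernel Hilbert space, or RKHS (Srinivas et al., 2010). Does solving the Bayesian problem exactly give such a guarantee?

For independent arms the evidence is favorable. Lattimore (2016) analyzes the Bayes-optimal policy for two Gaussian arms under a flat prior. His bound gives regret $O(\sqrt{T\log T})$ when the gap is bounded. Kaufmann (2018) proves asymptotic optimality of Bayes-UCB. For simple regret, Komiyama (2022) shows that the Bayes-optimal rule can converge polynomially where exponential convergence is possible. In linear bandits, Singhvi, Zou and Bhattacharjee (2026) compute the optimal Bayes regret when candidate actions are redrawn each round and the horizon is proportional to the dimension. For linear or kernel bandits with a general fixed action set, we know of neither a worst-case regret bound for the Bayes-optimal policy nor a counterexample.

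The closest negative results concern explicit sampling rules. Hamidi and Bayati (2020) show that linear Thompson sampling without variance inflation can fail for a time exponential in the dimension. Their examples use changing action sets. Zhang (2022) gives another frequentist lower bound for Thompson sampling. Lattimore (2023) and Hu and Simchi-Levi (2026) construct adaptive designs that defeat narrow kernel confidence intervals. These arguments do not apply to the Bayes-optimal policy. It has no explicit form, it chooses its own design, and it accounts for the whole future cost of a wrong decision.

We answer the question negatively. Our action set rewards a learner for spreading weak measurements over many coordinates. Measurements spread in this way cannot distinguish a typical prior draw from zero. The learner also expects a small bonus for aligning later measurements with its estimate. When the coordinates are in fact zero, the bonus is missing, and the learner attributes the shortfall to another coordinate. That coordinate decides which arm it plays for the rest of the horizon. Every effective way of detecting the mistake adds Bayes regret, so a Bayes-optimal policy does not detect it.

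### 1.1 Main contributions

1. In polylogarithmic dimension, every Bayes-optimal policy can have nearly linear worst-case regret. No bound of the form $\operatorname{poly}(d,\log T)\,T^{1-c}$ with $c>0$ holds for these policies.
2. Matching lower and upper bounds determine the worst-case trade-off between excess Bayes regret and frequentist regret, up to polylogarithmic factors in that dimension.
3. The separation holds for one kernel and one RKHS function along a sequence of horizons.

### 1.2 Organization

Section 2 gives the model and Section 3 states the trade-off. Section 4 develops the lower-bound construction. Section 5 treats a fixed kernel and lists what remains open. Proofs are in Appendix A.

## 2 Gaussian bandits and near-Bayes policies

**Sequential model.** Let $\mathcal X$ be a compact subset of the unit ball of $\mathbb R^d$. In round $t\le T$, the learner selects $X_t\in\mathcal X$ and observes $Y_t=\langle\theta,X_t\rangle+\xi_t$, with independent $\xi_t\sim N(0,1)$. A policy may randomize and may depend on $T$. Define

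$$
R_T(\pi,\theta)=\mathbb E_\theta^\pi\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\langle\theta,x\rangle-\langle\theta,X_t\rangle\Big).
$$

The sum inside the expectation is the pseudo-regret. The Bayes regret and the worst-case regret are

$$
B_T(\pi)=\mathbb E_{\theta\sim N(0,I)}R_T(\pi,\theta),
\qquad
R_T^{\max}(\pi)=\sup_{\|\theta\|\le1}R_T(\pi,\theta).
$$

**Definition 2.1 (Near-Bayes policy).** A policy is *$\beta$-Bayes* if $B_T(\pi)\le\inf_{\pi'}B_T(\pi')+\beta$. It is *Bayes-optimal* if it is $0$-Bayes.

**Kernel formulation.** The function $f(x)=\langle\theta,x\rangle$ is a centered Gaussian process with kernel $\kappa(x,x')=\langle x,x'\rangle$. The parameters with $\|\theta\|\le1$ give its unit RKHS ball. We use the same definitions for compact sets of finitely supported vectors in $\ell_2$, with independent standard normal coordinates as the prior.

**Two known guarantees.** We use the following results.

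- *OFUL.* There is a universal $C$ such that the following holds for $T\ge3$ and $G=Cd\log T$. Whenever $\|\theta\|\le5\sqrt{d\log T}$, with probability at least $1-T^{-4}$, the pseudo-regret of OFUL over its first $n$ rounds is at most $G\sqrt n$ for all $n\le T$. This follows from Theorem 2 and Lemma 11 of Abbasi-Yadkori, Pál and Szepesvári (2011), with unit ridge.
- *UCB.* On two arms with unit Gaussian noise and gap $\Delta$, UCB has regret at most $3\Delta+16\log(T)/\Delta$ (Lattimore and Szepesvári, 2020, Theorem 7.1).

## 3 The trade-off between Bayes and worst-case regret

Throughout, $\ell=\lceil\log T\rceil$. We have not optimized powers of $\ell$.

**Theorem 3.1 (Near-Bayes lower bound).** *There are universal constants $c,T_0>0$ with the following property. For $T\ge T_0$ and $0\le\beta\le\sqrt T/\ell^{51}$, there is a compact action set in the unit ball of $\mathbb R^d$, with $d=128\ell^{24}+2$, on which every $\beta$-Bayes policy satisfies*

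$$
R_T^{\max}(\pi)\ge\frac{cT}{\ell\,(\beta+\ell^{10})}.
$$

*The lower bound holds at a parameter with only two nonzero coordinates.*

*Proof.* See Appendix A.6.

For $\beta=0$, the regret is at least $cT/\ell^{11}$. OFUL has worst-case regret $O(\sqrt T\ell^{25})$ on the same action set. The next result shows that the dependence on $\beta$ is sharp.

**Theorem 3.2 (Monitored Bayes upper bound).** *For every compact action set in the unit ball of $\mathbb R^d$, every $T\ge3$ and every $0<\beta\le\sqrt T$, some $\beta$-Bayes policy satisfies*

$$
R_T^{\max}(\pi)\le C(d\log T)^2\,\frac T\beta,
$$

*where $C$ is universal.*

*Proof.* See Appendix A.7.

## 4 Lower bounds from a block with two clouds

### 4.1 The construction

Put $M=\ell^4$. Take an integer $r\ge4$ with $H:=T/r\ge M^{30}$, and set

$$
D=64M^6,\qquad a=M^{-2},\qquad \varepsilon=\ell M^{-3},\qquad
\delta=\frac{2M^5}{H},\qquad S=\ell^2M^2 .
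$$

Thus $\varepsilon=\ell^{-11}$, $S=\ell^{10}$ and $\varepsilon S=1/\ell$.

Write $\theta=(p,z,\phi,u^1,u^2)$, where $p,\phi\in\mathbb R$, $z\in\mathbb R^{d_0}$ and $u^1,u^2\in\mathbb R^D$. We call $u^1$ and $u^2$ the *clouds*. Each arm has mean $\mu/\sqrt r$, with $\mu$ as follows.

| Arm | Index | $\mu$ |
|---|---|---|
| Main | $(\sigma,s^1,s^2)$ | $p+\sigma\varepsilon\phi+\delta\langle u^1,s^1\rangle+\delta\langle u^2,s^2\rangle$ |
| Type 1 probe | $j$ | $au^1_j$ |
| Type 2 probe | $(j,v)$ | $au^2_j+\varepsilon\big(\langle u^1,v\rangle/M-\phi\big)$ |
| Background | $y\in\mathcal B$ | $\langle(p,z),y\rangle$ |

Here $\sigma\in\{0,1\}$, $j\le D$, and $s^1,s^2,v$ range over the unit ball of $\mathbb R^D$. The background $\mathcal B\subset\mathbb R^{1+d_0}$ is a compact set of vectors of norm at most two. Together with the coordinate vector of $p$, it must span $\mathbb R^{1+d_0}$. Theorem 3.1 uses $d_0=0$ and $\mathcal B=\emptyset$. Since $r\ge4$, all actions lie in the unit ball.

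Fix a compact set $K\subset[1/4,1/2]\times\mathbb R^{d_0}$ on which every background arm has $\mu<p$. Choose $\eta>0$ so that, on the closed $3\eta$-neighborhood $K^+$ of $K$, we have $p\in[1/8,1]$ and every background arm has $\mu\le p-\eta$. Call $\omega=(p,z,\phi)$ *regular* if $(p,z)\in K^+$ and $|\phi|\le\ell$.

In this section and its proofs, the constants $C,c$ depend only on $\mathcal B$ and $K$, and $T$ is sufficiently large in terms of them.

**Units.** Multiply observations by $\sqrt r$, so that they have law $N(\mu,r)$. Let a round last $1/r$ units of time, and write $\int$ for $r^{-1}$ times a sum over rounds. The total time is $H$, and the pseudo-regret is $\sqrt r\int(\max\mu-\mu(X_t))$. For regular $\omega$, put

$$
h=M/p,\qquad n=M^6/p^2,\qquad b=1/p .
$$

**Informal mechanism.** Probing costs about $p$ per unit time. Spreading time $\tau$ thinly over a cloud produces a posterior mean of length about $\sqrt\tau/M^2$. The main arms pay $2M^5$ per unit of this length, so the best choice is $\tau=n$, which gives length $h$.

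A learner that probes the first cloud first can point $v$ along its posterior mean. It then expects the bonus $\varepsilon b$ on each type 2 probe. Those probes also measure $b-\phi$ to accuracy about $1/\ell$, which settles the choice of $\sigma$ when $\phi\ge1$. If both clouds are zero, the bonus is absent and the learner overestimates $\phi$ by $b$.

### 4.2 The cost of deviating

Fix a policy $\pi$ and a regular $\omega$. Let $\mathbb P_\omega$ be the law of the experiment when the clouds are drawn from their prior. Define the loss

$$
L=\int\big(p+\varepsilon\phi_+-\mu(X_t)\big).
$$

It differs from the pseudo-regret divided by $\sqrt r$ by a term that does not depend on the policy. Let $\tau_i$ be the time spent on type $i$ probes. Let $\mu^\circ$ be $\mu$ with the cloud terms deleted, and set

$$
J=\int_{\text{main or background}}\big(p+\varepsilon\phi_+-\mu^\circ(X_t)\big).
$$

Every summand of $J$ is nonnegative.

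Given $\omega$ and $t$ rounds of data, the clouds have a Gaussian posterior $N(m_t,\Sigma_t)$. Write $m_t^i$ and $\Sigma_t^{ii}$ for the parts belonging to cloud $i$. Define

$$
Q_i=D-\operatorname{tr}\Sigma_T^{ii},\qquad
F=\varepsilon^2M^{-2}\tau_2+\delta^2H,\qquad
\Delta_i=\|m_T^i\|-h,
$$

$$
W_i=\tau_i+M^4(F-Q_i),\qquad
\Gamma=\sum_{i=1}^2\big(W_i+M^4\Delta_i^2\big),\qquad
\bar\Gamma=\mathbb E_\omega\Gamma .
$$

Here $Q_i$ is the total variance reduction in cloud $i$, and $F$ bounds the precision that a cloud receives from arms other than its own probes. Thus $\Gamma$ charges for inefficient probing and for a posterior mean of the wrong length.

For a type 2 probe with direction $v_t$, let $b_t=\langle m^1_{t-1},v_t\rangle/M$. Define the forgone bonus and the maximal overshoot by

$$
\Psi=\varepsilon\int_{\text{type 2}}(b-b_t)_+,\qquad
V=\max_{t\le T}\big(\|m^1_t\|-h\big)_+ .
$$

Finally, on a probe round let $g_t$ be the coordinate of $m_{t-1}$ being probed.

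**Lemma 4.1 (Posterior estimates).** *For every policy and every regular $\omega$, we have $W_i\ge0$ and*

$$
\mathbb E_\omega\tau_i\le C(M^6+\bar\Gamma),\qquad
\mathbb E_\omega(\tau_i-n)_++|\mathbb E_\omega\tau_i-n|\le C(M^5+M\bar\Gamma),
\tag{1}
$$

$$
M^4\,\mathbb E_\omega F+\frac{\varepsilon}{M}\,\mathbb E_\omega[V\tau_2]\le C(S+\bar\Gamma/\ell),
\tag{2}
$$

$$
\mathbb E_\omega\int_{\rm probes}g_t^2\le C\ell\,(S+\bar\Gamma).
\tag{3}
$$

*Proof.* See Appendix A.1.

Put

$$
\Lambda(\omega)=-\frac{2M^6}{p}+\varepsilon n\,(2\phi_++\phi-b).
$$

**Lemma 4.2 (Loss of an arbitrary policy).** *For every policy and every regular $\omega$,*

$$
\mathbb E_\omega L\ge\Lambda(\omega)+\mathbb E_\omega[J+\Psi]+\bar\Gamma/10-CS .
$$

*Proof.* See Appendix A.2.

The term $J$ includes the cost of resolving near-ties between the two values of $\sigma$. We do not need to compute this cost, because a comparison policy can reproduce it by simulation.

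**Lemma 4.3 (Comparison policy).** *For every policy $\pi$ there is a policy $\pi^\circ$, not depending on $\omega$, whose loss $L^\circ$ satisfies*

$$
\mathbb E_\omega L^\circ\le\Lambda(\omega)+\mathbf 1\{\phi<1\}\,\mathbb E_\omega J
+C\big(S+\bar\Gamma/\ell+M^{-5}\mathbb E_\omega J\big)
$$

*at every regular $\omega$. On the right, $J$ and $\bar\Gamma$ refer to $\pi$.*

*Proof.* See Appendix A.3.

### 4.3 A fixed parameter that imitates the prior

Let $\mathcal E$ be the event that fewer than $T/2$ rounds are spent on main arms with $\sigma=1$. For regular $\omega$, define

$$
\theta^\star(\omega)=(p+\varepsilon b,\ z,\ \phi-b,\ 0,\ 0).
$$

**Lemma 4.4 (Change of measure).** *If $\omega$ is regular and $\phi\ge1$, every policy satisfies*

$$
\mathbb P_{\theta^\star(\omega)}(\mathcal E)\le
C\sqrt{\varepsilon\big(S+\mathbb E_\omega[J+\Gamma+\Psi]\big)} .
$$

*Proof.* See Appendix A.4.

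Lemmas 4.2 and 4.3 imply that the right side is small on average for a near-Bayes policy.

**Proposition 4.5 (Commitment to the wrong arms).** *Every $\sqrt r\,S$-Bayes policy satisfies*

$$
\int_{K\times[-1/2,0]}\mathbb P_{(p^\star,z,\phi^\star,0,0)}(\mathcal E)\,
dp^\star\,dz\,d\phi^\star\le C\ell^{-1/2},
$$

*where the integral is with respect to Lebesgue measure.*

*Proof.* See Appendix A.5.

At these parameters, each main arm with $\sigma=1$ has gap at least $\varepsilon|\phi^\star|/\sqrt r$.

## 5 Application: Gaussian-process optimization

### 5.1 One kernel and one reward function

The action set in Theorem 3.1 depends on $T$. Treating earlier blocks as background removes this dependence. Write

$$
\gamma_T=\sup_{x_1,\dots,x_T}\tfrac12\log\det\big(I+[\kappa(x_s,x_t)]_{s,t}\big)
$$

for the maximal information gain.

**Theorem 5.1 (Fixed-kernel separation).** *There are a compact metric space $\mathcal X$, a continuous kernel $\kappa\le1$ whose centered Gaussian process has continuous sample paths, and horizons $T_k\to\infty$ with the following properties.*

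1. *We have $\gamma_{T_k}=O(\log^{25}T_k)$. The minimax regret over the unit RKHS ball at horizon $T_k$ is $O(\sqrt{T_k}\log^{25}T_k)$.*
2. *For each $k$, let $\pi_k$ be any $1$-Bayes policy for horizon $T_k$. There is one function $f^\star$ in the unit RKHS ball such that, for all large $k$,*

$$
R_{T_k}(\pi_k,f^\star)\ge T_k/\log^{12}T_k .
$$

*Proof.* See Appendix A.8.

### 5.2 Resolved and open questions

Exact Bayesian planning gives no frequentist bound of the form $\operatorname{poly}(\gamma_T,\log T)\,T^{1-c}$, even for a single RKHS function. Theorems 3.1 and 3.2 quantify the additional Bayes regret needed to restore a guarantee.

The kernel is designed for the lower bound, so the question remains open for Matérn and squared-exponential kernels on a fixed cube. We also do not know the smallest dimension that allows nearly linear regret, or whether exact Bayes optimality can give regret $\Omega(T)$ at a fixed RKHS function. Our tolerance is additive. The theorems therefore do not cover rules known to be Bayes-optimal only up to a multiplicative factor.

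## 6 Conclusion

A learner can collect information in a way that is optimal under its prior and never test that prior. In polylogarithmic dimension, this lets a parameter of norm at most one imitate a typical prior draw with a different optimal arm. The resulting regret is nearly linear. In the worst case, reducing it to $T/\beta$ costs about $\beta$ in Bayes regret.

## Appendix A: Proofs

In A.1–A.4, we abbreviate $\mathbb E_\omega$ to $\mathbb E$. The vector $u=(u^1,u^2)$ satisfies $\mathbb Ee^{\|u\|^2/4}=2^D$. Doob's inequality for the martingale $m_0,\dots,m_T,u$ gives

$$
\mathbb P_\omega\Big(\max\big\{\|u\|,\max_t\|m_t\|\big\}\ge x\Big)\le e^{-x^2/8}
\qquad(x\ge20M^3).
\tag{4}
$$

### A.1 Proof of Lemma 4.1

*Variance reduction.* The final posterior precision is $I+\int w_tw_t^\top$, where $w_t$ is the coefficient vector of $u$ in $\mu(X_t)$. Fix a cloud $i$. For its coordinate $j$, let $q_j$ be $a^2$ times the time spent probing that coordinate. Then $\tau_i=M^4\sum_jq_j$.

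The corresponding diagonal entry of the precision is $1+q_j+e_j$, where $e_j\ge0$ and $\sum_je_j\le F$. A positive definite matrix satisfies $(A^{-1})_{jj}\ge1/A_{jj}$, so

$$
1-\Sigma_{T,jj}\le\frac{q_j+e_j}{1+q_j}.
\tag{5}
$$

Summing gives $Q_i\le\sum_jq_j/(1+q_j)+F$. Hence

$$
W_i\ge M^4\sum_j\frac{q_j^2}{1+q_j}\ge0 .
\tag{6}
$$

Since $D=\mathbb E\|u^i\|^2=\mathbb E[\|m^i_T\|^2+\operatorname{tr}\Sigma_T^{ii}]$, we also have

$$
\mathbb E\tau_i=\mathbb EW_i+M^4\mathbb E(h+\Delta_i)^2-M^4\mathbb EF .
\tag{7}
$$

*Probing time.* Put $\lambda=1/M$. The variable $(1+\lambda)^{D/2}e^{-\lambda\|u^i\|^2/2}$ has mean one. Its posterior expectation is

$$
\frac{(1+\lambda)^{D/2}}{\det(I+\lambda\Sigma_T^{ii})^{1/2}}
\exp\Big(-\frac\lambda2\,(m_T^i)^\top(I+\lambda\Sigma_T^{ii})^{-1}m_T^i\Big)
\ge\exp\Big(\frac\lambda2\Big[\frac{Q_i}{1+\lambda}-\|m_T^i\|^2\Big]\Big).
$$

The inequality applies $\log\frac{1+\lambda}{1+\lambda s}\ge\frac{\lambda(1-s)}{1+\lambda}$ to each eigenvalue $s$ of $\Sigma_T^{ii}$. Let $Z_i$ be the positive part of the last exponent. Then $\mathbb P_\omega(Z_i>x)\le e^{-x}$, and

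$$
\tau_i\le W_i+M^4Q_i\le W_i+(1+1/M)M^4(h+\Delta_i)^2+4M^5Z_i .
$$

Use $M^4h^2=n$, $h\le8M$ and $M^5|\Delta_i|\le M^5+M\Gamma$ to obtain

$$
\tau_i\le C\big(M^6(1+Z_i)+\Gamma\big),\qquad
(\tau_i-n)_+\le C\big(M^5(1+Z_i)+M\Gamma\big).
\tag{8}
$$

Consequently,

$$
M^4\mathbb EF=\ell^2M^{-4}\mathbb E\tau_2+4M^{14}/H\le C(S+\bar\Gamma/\ell).
$$

Equation (7) now gives $\mathbb E\tau_i\ge n-C(M^5+M\bar\Gamma)$. This proves (1).

*Overshoot.* The process $(\|m_t^1\|-h)_+$ is a submartingale, so

$$
\mathbb EV^2\le4\mathbb E\Delta_1^2\le4M^{-4}\bar\Gamma .
\tag{9}
$$

By (4) and $\tau_2\le T$, the event $V>20M^3$ contributes $o(1)$ to $\mathbb E[V\tau_2]$. On its complement we use (8). Since $\varepsilon/M=\ell M^{-4}$,

$$
\frac\varepsilon M\mathbb E[V\tau_2]\le C\ell M^2(1+\mathbb EV^2)+C\ell M^{-1}\bar\Gamma .
$$

Together with (9), this completes (2).

*Probed coordinates.* Each $m_{t,j}$ has conditionally centered Gaussian increments, with accumulated variance $\nu_t=1-\Sigma_{t,jj}\le1$. Mixing $\exp(xm_{t,j}-x^2\nu_t/2)$ over $x\sim N(0,T)$ gives the mean-one martingale

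$$
(1+T\nu_t)^{-1/2}\exp\frac{m_{t,j}^2}{2(\nu_t+1/T)} .
$$

Apply Ville's inequality at level $T^{10}$ and take a union bound over the $2D\le T$ coordinates. With probability at least $1-T^{-9}$,

$$
m_{t,j}^2\le C\ell\,(1-\Sigma_{T,jj}+1/T)\qquad\text{for all }t,j .
$$

On this event, (5) and (6) give

$$
\int_{\rm probes}g_t^2\le C\ell\,(W_1+W_2+2M^4F+1).
$$

The complement contributes $o(1)$ by (4) and Cauchy–Schwarz. Now (2) implies (3). ∎

### A.2 Proof of Lemma 4.2

The action in round $t$ is independent of $u$ given the past. We may therefore replace $u$ by $m_{t-1}$ in its expected reward. Since $\|m_t^i\|$ is a submartingale, the expected contribution of cloud $i$ on main arms is at most $\delta H\,\mathbb E\|m_T^i\|$. Thus

$$
\begin{aligned}
\mathbb EL\ge{}&\mathbb EJ+\sum_i\mathbb E\big[p\tau_i-2M^5\|m_T^i\|\big]
+\varepsilon\,\mathbb E\big[\phi_+(\tau_1+\tau_2)+\phi\tau_2\big]\\
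&-\varepsilon\,\mathbb E\int_{\text{type 2}}b_t-a\,\mathbb E\int_{\rm probes}g_t .
\end{aligned}
$$

By (7) and $ph=M$, the sum over $i$ equals

$$
p\bar\Gamma-2M^6/p-2pM^4\mathbb EF .
$$

Because $(b_t-b)_+\le V/M$,

$$
\varepsilon\int_{\text{type 2}}b_t\le\varepsilon b\tau_2-\Psi+\frac\varepsilon MV\tau_2 .
$$

In the terms $\varepsilon\phi_+\mathbb E\tau_i$, $\varepsilon\phi\,\mathbb E\tau_2$ and $\varepsilon b\,\mathbb E\tau_2$, replace $\mathbb E\tau_i$ by $n$. By (1), the error is at most

$$
C\varepsilon\ell\,(M^5+M\bar\Gamma)\le C(S+\bar\Gamma/\ell).
$$

Finally, Cauchy–Schwarz, (1) and (3) give

$$
a\,\mathbb E\int_{\rm probes}|g_t|
\le CM^{-2}\sqrt{(M^6+\bar\Gamma)\,\ell\,(S+\bar\Gamma)}
\le C\ell^{-1/2}(S+\bar\Gamma).
$$

Combining these estimates with (2),

$$
\mathbb EL\ge\Lambda+\mathbb E[J+\Psi]+(p-C\ell^{-1/2})\bar\Gamma-CS .
$$

The claim follows from $p\ge1/8$. ∎

### A.3 Proof of Lemma 4.3

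*The policy.* Define $\pi^\circ$ in four steps.

1. Play the main arm $(0,0,0)$ for time $M^4$. Let $\hat p$ be the average observation, clipped to $[1/8,1]$. Put $\hat n=\lfloor M^6/\hat p^2\rfloor\in[M^6,D]$.
2. Play each type 1 probe $j\le\hat n$ for one unit of time. Let $y^1\in\mathbb R^{\hat n}$ collect the average observations. Put $s^1=y^1/\|y^1\|$, padded with zeros.
3. Play each type 2 probe $(j,s^1)$, $j\le\hat n$, for one unit of time. Let $y^2$ collect the averages, and let $\bar y$ be their mean. Let $s^2$ be the unit vector along $y^2-\bar y\mathbf 1$, padded with zeros. Put
$$
\hat\phi=\frac{a\|y^1\|}{(1+a^2)M}-\frac{\bar y}{\varepsilon}.
$$
4. If $\hat\phi\ge1/2$, play $(1,s^1,s^2)$ until the end. Otherwise simulate $\pi$ as described below.

Given $\omega$, $\hat n$ and $y^1$, the variable $\langle u^1,s^1\rangle$ is Gaussian with mean $a\|y^1\|/(1+a^2)$ and variance $1/(1+a^2)$. Under the same conditioning,

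$$
\varepsilon\hat\phi\sim N(\varepsilon\phi,\nu),\qquad
\nu=\frac{\varepsilon^2}{(1+a^2)M^2}+\frac{1+a^2}{\hat n}.
$$

The parameter choices give

$$
\nu/\varepsilon^2\le3/\ell^2,\qquad 1/\nu\ge\hat n-C\ell^2M^4 .
\tag{10}
$$

The simulation uses independent $N(\varepsilon\phi,r)$ variables, which we call *tokens*. The first $N=\lfloor r/\nu\rfloor$ tokens are made from $\varepsilon\hat\phi$. Add independent centered Gaussian noise of variance $r/N-\nu$, and then add the $N$ residuals about the sample mean of an independent $N(0,r)$ sample. Each later token uses four real rounds. Play $(1,s^1,s^2)$ twice and $(0,s^1,s^2)$ twice, and subtract the second average from the first.

Draw independent standard normal clouds $\tilde u^1,\tilde u^2$, and run $\pi$ for $T$ virtual rounds. Answer its requests as follows.

- For a type 1 probe $j$, return $a\tilde u^1_j$ plus fresh $N(0,r)$ noise.
- For a type 2 probe $(j,v)$, return $a\tilde u^2_j+\varepsilon\langle\tilde u^1,v\rangle/M$ minus the next token.
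- For a background arm, play it and return the observation.
- For a main arm $(\sigma,\tilde s^1,\tilde s^2)$, play $(\sigma,s^1,s^2)$ and return the observation plus $\delta\sum_i\langle\tilde u^i,\tilde s^i\rangle$.

If real rounds remain afterward, fill them with $(1,s^1,s^2)$. For the analysis, define the simulation on both branches of step 4, and continue it beyond the real horizon if necessary.

*Law of the simulation.* Put $\zeta=\delta\sum_i\langle u^i,s^i\rangle$. If $\zeta$ were subtracted from every virtual main-arm observation, the virtual history would have exactly the law of $\pi$ under $\mathbb P_\omega$.

Outside the exceptional event in (4) at $x=20M^3$, we have $|\zeta|\le CM^8/H$, and hence $\zeta^2H\le CM^{-14}$. Condition on $\theta$, on $\tilde u$ and on steps 1–3. Under the actual law, the log likelihood ratio of the actual simulation to the corrected one is

$$
\sum_{\text{virtual main rounds}}\Big(\frac{\zeta\xi'_t}{r}+\frac{\zeta^2}{2r}\Big),
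\qquad \xi'_t\sim N(0,r).
$$

Its martingale part has accumulated variance at most $\zeta^2H$. It therefore exceeds $M^{-5}$ with probability at most $e^{-cM^4}$. Consequently, for any function $0\le A\le CT$ of the history, its virtual value $\tilde A$ satisfies

$$
\mathbb E\tilde A\le(1+2M^{-5})\,\mathbb EA+o(1).
\tag{11}
$$

*Cost of step 4.* Let $J^\circ$ be the analogue of $J$ for the real rounds of step 4. By (10), each of the events $\hat\phi-\phi\ge1/2$ and $\phi-\hat\phi\ge1/2$ has probability at most $e^{-\ell^2/24}$. The first branch thus contributes $o(1)$ to $\mathbb EJ^\circ$. If $\phi\ge1$, so does the second.

In the second branch, extra tokens take time $4(\tilde\tau_2-N/r)_+$. The filling rounds take time at most $\sum_i(\tilde\tau_i-\hat n)_+$. Both cost at most $\varepsilon\ell$ per unit time. By (10),

$$
J^\circ\le\tilde J+5\varepsilon\ell\sum_i(\tilde\tau_i-n)_+
+C\varepsilon\ell\big(|\hat n-n|+\ell^2M^4\big).
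$$

Since $\mathbb E(\hat p-p)^2\le M^{-4}$, we have $\mathbb E(\hat n-n)^2\le CM^8$. Equations (1) and (11) give

$$
\mathbb EJ^\circ\le\mathbf 1\{\phi<1\}\,\mathbb EJ+C\big(S+\bar\Gamma/\ell+M^{-5}\mathbb EJ\big).
\tag{12}
$$

*Remaining terms.* A standard Gaussian vector in $\mathbb R^k$ has expected norm at least $\sqrt{k-1}$. Apply this with $k=\hat n$ for $s^1$ and $k=\hat n-1$ for $s^2$:

$$
\mathbb E[\langle u^i,s^i\rangle\mid\hat n]\ge\frac{a\sqrt{\hat n-2}}{\sqrt{1+a^2}}\ge a\sqrt{\hat n}-CM^{-3}.
\tag{13}
$$

Step 4 spends time at most $J^\circ/\eta$ on background arms. Its cloud reward is therefore at least $\zeta H-|\zeta|(CM^6+J^\circ/\eta)$. By (4) and (13), this has expectation at least

$$
4M^3\,\mathbb E\sqrt{\hat n}-CM^2-M^{-5}\mathbb EJ^\circ .
$$

Step 1 has loss at most $\varepsilon\ell M^4\le S$. In steps 2 and 3, the rewards $au^i_j$ have mean zero. By (13) and $a\sqrt n/M=b$, the expected loss of these two steps is at most

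$$
2p\,\mathbb E\hat n+\varepsilon n(2\phi_++\phi-b)+CS .
$$

Here replacing $\hat n$ by $n$ in the terms proportional to $\varepsilon$ costs at most $C\varepsilon\ell\,\mathbb E|\hat n-n|\le CS$. Finally,

$$
\mathbb E\big[2p\hat n-4M^3\sqrt{\hat n}\big]
=-\frac{2M^6}p+2p\,\mathbb E\big(\sqrt{\hat n}-\sqrt n\big)^2
\le-\frac{2M^6}p+CM^2 .
$$

Thus $\mathbb EL^\circ\le\Lambda+CS+(1+M^{-5})\mathbb EJ^\circ$, and (12) finishes the proof. ∎

### A.4 Proof of Lemma 4.4

Write $A=\varepsilon(S+\mathbb E[J+\Gamma+\Psi])$. We may assume $A\le1$. Since $\phi\ge1$, background arms and main arms with $\sigma=0$ each add at least $\varepsilon$ per unit time to $J$. Their total time is at most $J/\varepsilon$. By Markov's inequality and (1),

$$
\mathbb P_\omega(\mathcal E)\le\frac2H\,\mathbb E[\tau_1+\tau_2+J/\varepsilon]\le CA .
$$

Define a law $\mathbb P'$ on histories as follows. It uses the predictive distributions of $\mathbb P_\omega$ until $\|m^1_t\|$ first exceeds $2h$, and those of $\theta^\star(\omega)$ afterward. By (9),

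$$
\operatorname{TV}(\mathbb P_\omega,\mathbb P')\le\mathbb P_\omega(V>h)\le4M^{-6}\bar\Gamma\le CA .
$$

Before the switch, let $d_t$ be the difference between the predictive means under $\mathbb P_\omega$ and under $\theta^\star(\omega)$. The predictive variances are $r+w_t^\top\Sigma_{t-1}w_t$ and $r$. The Gaussian chain rule and $x-\log(1+x)\le x^2/2$ for $x\ge0$ give

$$
\operatorname{KL}\big(\mathbb P'\,\|\,\mathbb P_{\theta^\star(\omega)}\big)
\le\mathbb E\int_{\text{before the switch}}\big(d_t^2+\|w_t\|^4\big).
$$

We bound the contributions in turn.

*Variances.* By (1),

$$
\mathbb E\int\|w_t\|^4\le4M^{-8}\mathbb E[\tau_1+\tau_2]+4\delta^4H\le CA .
$$

*Main and background arms.* Apart from cloud terms, $d_t$ vanishes on main arms with $\sigma=1$, because $(p+\varepsilon b)+\varepsilon(\phi-b)=p+\varepsilon\phi$. On the other main and background arms its absolute value is at most $2\varepsilon b$. These terms contribute at most $C\varepsilon\,\mathbb EJ$. The cloud terms contribute at most $C\delta^2HD\le CM^{-14}\le CA$.

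*Probes.* Here $d_t=ag_t$ for type 1 and $d_t=ag_t+\varepsilon(b_t-b)$ for type 2. By (3) and $a^2\ell\le\varepsilon$, the terms $ag_t$ contribute at most $CA$. Before the switch, $|b_t|\le2b$, so

$$
(b_t-b)^2\le3b\big((b-b_t)_++V/M\big).
$$

The remaining contribution is at most $C\varepsilon\,\mathbb E[\Psi+\varepsilon V\tau_2/M]$, which is at most $CA$ by (2).

The relative entropy is therefore at most $CA$. Pinsker's inequality and the triangle inequality prove the claim. ∎

### A.5 Proof of Proposition 4.5

*Local comparison.* Choose a basis of $\mathbb R^{1+d_0}$ from the background arms and the main arm $(0,0,0)$. A pilot experiment plays each basis arm for time $\ell^2$. It accepts if the least-squares estimate of $(p,z)$ is within $2\eta$ of $K$. Its acceptance probability $\chi(p,z)$ is at least $1/2$ within distance $\eta$ of $K$, and at most $Ce^{-c\ell^2}$ outside $K^+$.

Under the prior, $\mathbb E\sup_x|\mu(x)|^2\le C$. Indeed, the cloud terms have $L^2$ norm at most

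$$
C\big(\delta\sqrt D+a\sqrt{\log D}+\varepsilon\sqrt D/M\big)\le C\ell^{-3}.
\tag{14}
$$

The pilot therefore has Bayes regret at most $C\sqrt r\,\ell^2$.

Let $\pi$ be $\sqrt rS$-Bayes, and let $\pi'$ be any policy, with loss $L'$. Consider the policy that runs the pilot, then starts $\pi'$ afresh on acceptance and $\pi$ afresh otherwise. Cutting either run short can only reduce its regret. Comparison with $\pi$ gives

$$
\mathbb E_{\rm prior}\big[\chi\,(R_T(\pi,\theta)-R_T(\pi',\theta))\big]\le C\sqrt r\,S .
$$

By Cauchy–Schwarz, irregular $\omega$ contribute at most $CTe^{-c\ell^2}$ in absolute value. Write $\langle\cdot\rangle_\chi$ for integration over regular $\omega$ against $\chi$ times the prior. We obtain

$$
\langle\mathbb E_\omega L-\mathbb E_\omega L'\rangle_\chi\le CS .
\tag{15}
$$

*Two choices of $\pi'$.* First let $\pi'$ be UCB on the main arms $(0,0,0)$ and $(1,0,0)$. Then

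$$
\mathbb E_\omega L'\le\min\Big\{H\varepsilon|\phi|,\ 3\varepsilon|\phi|+\frac{16\ell}{\varepsilon|\phi|}\Big\}.
$$

The prior average of this bound is at most $C\ell^2/\varepsilon\le CM^6$. Since $|\Lambda|\le CM^6$, Lemma 4.2 and (15) give $\langle\mathbb E_\omega J\rangle_\chi\le CM^6$.

Next let $\pi'=\pi^\circ$. Lemmas 4.2 and 4.3 yield

$$
\big\langle\bar\Gamma/20+\mathbb E_\omega\Psi+\mathbf 1\{\phi\ge1\}\mathbb E_\omega J\big\rangle_\chi
\le CS+CM^{-5}\langle\mathbb E_\omega J\rangle_\chi\le CS .
\tag{16}
$$

*Change of variables.* For $p\ge1/8$, the map

$$
(p,z,\phi)\mapsto(p+\varepsilon/p,\ z,\ \phi-1/p)
$$

is injective, with Jacobian $1-\varepsilon/p^2\in(0,1]$. Each point of $K\times[-1/2,0]$ has a preimage with $(p,z)$ within $\eta$ of $K$ and $\phi\in[1,8]$. On these preimages, $\chi$ times the prior density is bounded below by a positive constant. Lemma 4.4, Cauchy–Schwarz and (16) bound the required integral by $C\sqrt{\varepsilon S}=C\ell^{-1/2}$. ∎

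### A.6 Proof of Theorem 3.1

Use no background, and take $K=[1/4,1/2]$ and $r=\max\{4,\lceil\beta^2/S^2\rceil\}$. For large $T$, we have $T/r\ge\ell^{120}=M^{30}$. Also $\beta\le\sqrt rS$.

By Proposition 4.5, for each $\beta$-Bayes policy there are $p^\star\in[1/4,1/2]$ and $\phi^\star\in[-1/2,-1/4]$ at which $\mathcal E$ has probability at most $1/2$. The parameter $(p^\star,\phi^\star,0,0)$ has norm below one. Its regret is at least

$$
\frac12\cdot\frac T2\cdot\frac{\varepsilon}{4\sqrt r}\ge\frac{T}{48\,\ell\,(\beta+\ell^{10})},
$$

since $\sqrt r\le3(1+\beta/S)$. ∎

### A.7 Proof of Theorem 3.2

Take $G=Cd\log T$ as in Section 2, enlarging $C$ if needed. Let $\pi$ be $1$-Bayes. For an integer $1\le n\le T$, put $\Delta=2G/\sqrt n$ and define a policy in three phases.

1. Run OFUL for $n$ rounds, and let $\hat v$ be the average observation.
2. Start $\pi$ afresh. Continue until the running sum of $\hat v-Y_t$ in this phase exceeds $3T\Delta$.
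3. Start OFUL afresh for any remaining rounds.

Consider the event on which all of the following hold:

- $\|\theta\|\le5\sqrt{d\log T}$, and both OFUL guarantees hold;
- the noise sum of phase 1 has absolute value at most $G\sqrt n$;
- every partial noise sum of phase 2 has absolute value at most $G\sqrt T$.

Its complement has probability $O(T^{-4})$, both under the prior and at each $\|\theta\|\le1$. It contributes $O(G)$ to the regret. The same estimate for OFUL alone shows that $B_T(\pi)\le CG\sqrt T$.

On the good event, $\hat v$ is within $\Delta$ of the optimal mean. The running sum in phase 2 therefore differs from the pseudo-regret of $\pi$ by at most $2T\Delta$. Reaching phase 3 requires that pseudo-regret to exceed $T\Delta$. Under the prior, this has probability at most $B_T(\pi)/(T\Delta)$. The excess Bayes regret is thus at most

$$
1+G\sqrt n+G\sqrt T\,\frac{B_T(\pi)}{T\Delta}+CG\le C_1G\sqrt n .
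$$

At $\|\theta\|\le1$, phase 2 has pseudo-regret at most $5T\Delta+2$ on the good event. The worst-case regret is at most $CGT/\sqrt n$.

If $\beta\ge C_1G$, take $n=\lfloor(\beta/(C_1G))^2\rfloor$. Otherwise any $\beta$-Bayes policy suffices, because $R_T^{\max}\le2T$. ∎

### A.8 Proof of Theorem 5.1

*The kernel.* Use one shared coordinate $p$, with coordinate vector $e_p$, and separate coordinates $(\phi_k,u^1_k,u^2_k)$ for each $k\ge1$. Block $k$ consists of the main arms and probes for horizon $T_k$ and $r=4$. In its main arms, change the coefficient of $p$ in $\mu$ from $1$ to $1-T_k^{-3}$.

We choose the horizons recursively below, always with $\ell_{k+1}\ge T_k$ and $\log T_k\ge2^{k+6}$. Let $\mathcal X\subset\ell_2$ be the union of the blocks and $\{0,e_p/2\}$, and let $\kappa$ be the inner product.

For an arm $x$ in a block, put $\bar x=e_p/2$ if it is a main arm and $\bar x=0$ if it is a probe. By (14), with a universal constant,

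$$
\sup_{x\in\text{block }k}\|x-\bar x\|
+\Big(\mathbb E\sup_{x\in\text{block }k}|f(x)-f(\bar x)|^2\Big)^{1/2}\le C\ell_k^{-3}.
\tag{17}
$$

These bounds are summable, and each block is compact and finite-dimensional. Hence $\mathcal X$ is compact, $f$ is almost surely continuous, and $\mathbb E\sup|f|^2\le C$.

*Part 1.* The first $k$ blocks use $O(\ell_k^{24})$ coordinates. Every action has squared norm at most $1/T_k$ in the remaining coordinates. The inequality $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$ for positive semidefinite matrices gives $\gamma_{T_k}=O(\ell_k^{25})$.

Run OFUL on the first $k$ blocks together with $\{0,e_p/2\}$. By (17), omitting the later blocks costs $O(T_k^{-2})$ on the unit ball. This gives the minimax bound.

*A random reward function.* Draw the components of $\theta^\star$ independently and uniformly from the following sets:

- $p$ from $[1/4,1/2]$;
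- $\phi_k$ from $[-2^{-k},-2^{-k-1}]$;
- $(u^1_k,u^2_k)$ from the centered ball of radius $T_k^{-4}$.

Then $\|\theta^\star\|\le1$. Throughout the support, every arm of every block has $\mu<p$. For main arms this follows from $\phi_k<0$ and $2\delta_kT_k^{-4}<pT_k^{-3}$. For probes it follows from $|\mu|<1/4$.

Suppose that blocks $1,\dots,k-1$ have been chosen. Take these blocks and the zero action as the background, with $z$ their coordinates other than $p$. Let $K$ be the support of $(p,z)$. The assumptions of Section 4.1 hold.

Let $\mathcal X_k$ consist of this background and the unmodified block for horizon $T_k$. The density of $(p,z,\phi_k)$ is bounded independently of $T_k$. By Proposition 4.5, we can choose $T_k$ so large that every $2$-Bayes policy on $\mathcal X_k$ satisfies

$$
\mathbb E_{\theta^\star}\,\mathbb P_{(p,z,\phi_k,0,0)}(\mathcal E_k)\le2^{-k},
\tag{18}
$$

where $\mathcal E_k$ is the event $\mathcal E$ for block $k$. This completes the recursive choice, which does not depend on the policies $\pi_k$.

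*Transfer to the full action set.* Define $\rho:\mathcal X\to\mathcal X_k$ as follows. It fixes the background and $e_p/2$, undoes the modification in block $k$, and sends each later arm $x$ to $\bar x$. This map has a measurable right inverse. By (17), the variable $Z=\sup_x|f(x)-f(\rho(x))|$ has $L^2$ norm $O(T_k^{-3})$.

A policy on $\mathcal X$ induces one on $\mathcal X_k$: replace each requested action by its image under $\rho$ and return the observation. Given $f$, the two laws of requests and observations differ in total variation by at most $\sqrt{T_k}\,Z$, by Pinsker's inequality. Their Bayes regrets therefore differ by at most

$$
C\,\mathbb E\big[T_kZ+T_k^{3/2}Z\sup|f|\big]=O(T_k^{-3/2}).
$$

The right inverse gives the same estimate in the other direction. For large $k$, the policy induced by $\pi_k$ is thus $2$-Bayes, and (18) applies to it.

At $\theta^\star$, applying $\rho$ and setting the clouds of block $k$ to zero changes every mean by $O(T_k^{-3})$. Another use of Pinsker's inequality gives

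$$
\mathbb E_{\theta^\star}\,\mathbb P^{\pi_k}_{\theta^\star}(\mathcal E_k)\le2^{-k}+O(T_k^{-5/2}).
$$

The right side is summable. Hence $\mathbb P^{\pi_k}_{\theta^\star}(\mathcal E_k)\to0$ for almost every $\theta^\star$.

Fix such a parameter and put $f^\star=\langle\theta^\star,\cdot\rangle$. Each main arm of block $k$ with $\sigma=1$ is worse than $e_p/2$ by at least $2^{-k-2}\varepsilon_k$. For all large $k$,

$$
R_{T_k}(\pi_k,f^\star)\ge2^{-k-4}\,T_k\,\ell_k^{-11}\ge T_k/\log^{12}T_k .
$$

This proves part 2. ∎

## Statement on mathematical provenance

The proof of Theorem 5.1 joins blocks of low-amplitude actions, built for widely separated horizons, into one kernel on a compact space. That technique and the term "cloud" are taken from Xu (2026), who uses them to separate two GP-UCB rules from the minimax rate. Two nearly identical arms that are best distinguished through other, suboptimal arms appear in Lattimore and Szepesvári (2017). Selection bias accumulated over many coordinates is also the cause of failure in Hamidi and Bayati (2020).

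The difficulty of distinguishing a weak, diffuse Gaussian signal from zero is classical (Ingster and Suslina, 2003). So is the disagreement between Bayesian and frequentist inference in infinite dimension (Diaconis and Freedman, 1986; Cox, 1993). Trading Bayes risk against maximum risk goes back to Hodges and Lehmann (1952).
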